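# A Short Proof of Hager's Error Estimates for Dual Approximations in Convex Control

Claude

*Autonomous unpublished manuscript*

Hager [1, 2] proposed three finite element schemes for the Lagrange dual of a control problem with linear dynamics, a smooth uniformly convex cost, and smooth convex constraints on the state and the control. The main result of [2] is a table of eleven convergence rates. Each applies to any solution of the discrete problem, under its own regularity assumption on the optimal solution and multipliers. The rates of arbitrary order also require suitably placed grid points. Five entries are proved there, and the other six are left to the reader. We derive all eleven, together with the doubled rates for the cost, from a single inequality.

Two observations shorten the argument. First, if the gradient of the state constraint is frozen along the optimal trajectory, one bound on the duality gap serves all three schemes. Second, the restricted range interpolation theorem [2, Lemma 5.5] can be bypassed. On each grid interval, either a constraint is binding throughout, and then any nonnegative approximation of its multiplier preserves complementarity, or the multiplier has infinitely many zeros and is small by Rolle's theorem. A few hypotheses of [2] also turn out to be unnecessary (Remark 4.2).

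Estimating the error through the duality gap is the approach of [4] and [2], and Hager and Ianculescu [5] develop it for a different dual. The variable $q$ below is Hager's, and Lemma 2.2 extends the bound behind his (6.11) to nonlinear constraints. Sorting elements by their position relative to the contact set is familiar from [2, 6]. Raising a polynomial by its error bound is a standard device in constrained approximation, for which see [7].

Section 1 describes the problem; Section 2 bounds the duality gap; Section 3 approximates the multipliers; and Section 4 states and proves the convergence rates. The setting and the schemes are written out in full, in the form in which [2, Section 6] uses them; they have not been collated with the text of [1].

## 1. The Problem and Its Dual

For $z=(x,u)$, with $x$ absolutely continuous and $u$ bounded and measurable, the problem is to minimize $C(z)=\int_0^1 f(z(t),t)\,dt$ subject to

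$$\dot x=Ax+Bu,\qquad x(0)=x_0,\qquad K_c(u(t),t)\le 0,\qquad K_s(x(t),t)\le 0 .$$

The standing assumptions on the data are:

(i) $A$ and $B$ are continuous, and $f,K_c,K_s\in C^2$.

(ii) The components of $K_c(\cdot,t)$ and $K_s(\cdot,t)$ are convex, and $\nabla_z^2f\ge\alpha I$ for some $\alpha>0$.

The argument $t$ is usually omitted. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $[v,g]=\int_{(0,1]}g^T dv$.

Let $M$ be the set of triples $\mu=(p,\lambda,v)$ such that $\lambda\ge0$ is bounded and Borel, $p$ and $v$ are right continuous and of bounded variation, $v$ is nondecreasing, and $p(1)=0$, $v(1)=0$. For every bounded Borel function $z=(x,u)$ put

$$\Lambda(z,\mu)=C(z)-\langle p,Ax+Bu\rangle-[p,x]-p(0)^Tx_0+\langle\lambda,K_c(u)\rangle+[v,K_s(x)].\tag{1.1}$$

The dual function $D(\mu)$ is the infimum of $\Lambda(z,\mu)$ over these $z$. When $x$ is absolutely continuous and $x(0)=x_0$, we have $-[p,x]-p(0)^Tx_0=\langle p,\dot x\rangle$, so (1.1) is the usual Lagrangian integrated by parts. By convexity, $z$ minimizes $\Lambda(\cdot,\mu)$ if

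$$dp=(\nabla_xf(z)-A^Tp)\,dt+\nabla K_s(x)^Tdv\quad\text{on }(0,1],\tag{1.2}$$

$$\nabla_uf(z)-B^Tp+\nabla K_c(u)^T\lambda=0\quad\text{a.e.}\tag{1.3}$$

Let $z^*=(x^*,u^*)$ solve the control problem. Define the slacks $a=-K_c(u^*)\ge0$ and $b=-K_s(x^*)\ge0$, and set

$$\sigma(\mu)=\langle\lambda,a\rangle+[v,b]\ge0,\qquad\text{so that}\qquad\Lambda(z^*,\mu)=C(z^*)-\sigma(\mu).\tag{1.4}$$

Our last standing assumption is that $z^*$ has multipliers:

(iii) For some $\mu^*=(p^*,\lambda^*,v^*)\in M$, the pair $(z^*,\mu^*)$ satisfies (1.2)–(1.3), and $\sigma(\mu^*)=0$.

These are the multipliers on which [2] places its regularity assumptions. They come from the duality theorem of Hager and Mitter [3]: if a continuous control and its trajectory satisfy all the inequalities strictly on $[0,1]$, then there is $\mu^*$ with $\sigma(\mu^*)=0$ such that $z^*$ minimizes the usual Lagrangian. Differentiating at that minimum gives (1.2)–(1.3). The theorem yields an integrable $\lambda^*$, and each regularity assumption in Section 4 makes it bounded.

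Let $W^k$ denote $W^{k,\infty}$, so that $W^1$ consists of the Lipschitz functions. A function is in $\tilde W^k$ if it is in $W^k$ on each of the open intervals cut out by finitely many *break points*. For $p$ and $v$, membership in these spaces and in the finite element spaces refers to $[0,1)$, so a jump at $t=1$ is permitted. The letter $c$ denotes constants that do not depend on the grid.

## 2. Estimates for the Duality Gap

We say that $z$ is *recovered from* $\mu\in M$ if $D(\mu)>-\infty$ and $\Lambda(\cdot,\mu)$ has a minimizing sequence whose terms all equal $z$ almost everywhere. Any minimizer has this property.

**LEMMA 2.1.** *If $z$ is recovered from $\mu$, then*

$$\frac\alpha2\|z-z^*\|^2\le C(z^*)-D(\mu).$$

*Proof.* Let $z_n$ be the minimizing sequence and let $0<s<1$. By (ii) and (1.4),

$$D(\mu)\le\Lambda(sz^*+(1-s)z_n,\mu)\le sC(z^*)+(1-s)\Lambda(z_n,\mu)-\frac\alpha2s(1-s)\|z-z^*\|^2 .$$

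Let $n\to\infty$, rearrange, divide by $s$, and let $s\to0$. ∎

The matrix $G(t)=\nabla K_s(x^*(t),t)$ is Lipschitz, because $x^*$ is. With each $\mu\in M$ we associate

$$q=G^Tv-p,\qquad\text{for which}\qquad q(1)=0,\qquad G^Tdv-dp=dq-\dot G^Tv\,dt.\tag{2.1}$$

By (1.2), the function $q^*$ associated with $\mu^*$ is Lipschitz on $[0,1]$, and

$$\dot q^*=\dot G^Tv^*+A^Tp^*-\nabla_xf(z^*).\tag{2.2}$$

**LEMMA 2.2.** *There is a constant $c$ such that, whenever $\mu\in M$ and $q$ is Lipschitz on $[0,1]$,*

$$C(z^*)-D(\mu)\le\sigma(\mu)+c\left(\|\dot q-\dot q^*\|^2+\|\lambda-\lambda^*\|^2+\|v-v^*\|^2\right).\tag{2.3}$$

*Proof.* By (2.1), the derivative of $\Lambda(\cdot,\mu)$ at $z^*$ is $\langle\rho,\cdot\rangle$, where

$$\rho=\left(\nabla_xf(z^*)-A^Tp+\dot q-\dot G^Tv,\ \ \nabla_uf(z^*)-B^Tp+\nabla K_c(u^*)^T\lambda\right).$$

Therefore (ii) and (1.4) give, for every $z$,

$$\Lambda(z,\mu)\ge\Lambda(z^*,\mu)+\langle\rho,z-z^*\rangle+\frac\alpha2\|z-z^*\|^2\ge C(z^*)-\sigma(\mu)-\frac{\|\rho\|^2}{2\alpha}.$$

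Now $\rho$ is an affine function of $(\dot q,p,\lambda,v)$ with bounded coefficients, and it vanishes for $\mu=\mu^*$. Since $p-p^*=G^T(v-v^*)-(q-q^*)$ and $\|q-q^*\|\le\|\dot q-\dot q^*\|$, we obtain (2.3). ∎

## 3. Approximation of the Multipliers

Partition $[0,1]$ into intervals $T$, called *cells*, of length $|T|\le h\le1$. Let $P_k^h$ be the space of functions that are polynomials of degree less than $k$ on each cell. Vector functions are treated one component at a time, so the proofs in this section concern scalars.

**LEMMA 3.1.** *Let $j\ge0$, and let $\varphi\in W^j(T)$ satisfy $|\varphi^{(j)}|\le K$.*

(a) *Some polynomial $\varphi^+$ of degree at most $\max(j-1,0)$ satisfies $\varphi\le\varphi^+\le\varphi+2Kh^j$ on $T$.*

(b) *If $\varphi$ vanishes on a set of positive measure, then $|\varphi|\le Kh^j$ on $T$.*

*Proof.* For $j=0$, take $\varphi^+=K$; part (b) is trivial. For $j\ge1$, add $Kh^j$ to a Taylor polynomial of degree $j-1$ to get (a). In (b), Rolle's theorem shows that each of $\varphi,\varphi',\dots,\varphi^{(j-1)}$ has a zero in $T$. Hence $\sup|\varphi^{(i)}|\le h\sup|\varphi^{(i+1)}|$ for $0\le i<j$. ∎

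Fix $k\ge1$. We consider two situations. Either no cell is *exceptional* and $r=k$, or at most $c$ cells are designated exceptional and $r=k-\frac12$. Put $k_T=k-1$ on exceptional cells and $k_T=k$ on the others. In both situations,

$$\sum_T|T|\,h^{2k_T}\le ch^{2r}.\tag{3.1}$$

Call a bounded function $\varphi$ *regular* if $\varphi\in W^{k_T}(T)$ and $|\varphi^{(k_T)}|\le c$ on each cell. Say that $\varphi^I$ *approximates* $\varphi$ if

$$\sup|\varphi^I|\le c\qquad\text{and}\qquad\|\varphi^I-\varphi\|\le ch^r .$$

By (3.1), a regular $\varphi$ is approximated by the function $\varphi^+\in P_k^h$ obtained from Lemma 3.1(a) with $j=k_T$ on each cell.

**LEMMA 3.2.** *Let $\varphi\ge0$ be regular, and let $s$ be measurable with $\varphi s=0$ a.e. Then $\varphi$ is approximated by some $\varphi^I\in P_k^h$ with $\varphi^I\ge0$ and $\varphi^Is=0$ a.e. If $k=2$ and $\varphi$ is continuous, $\varphi^I$ can be taken continuous.*

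*Proof.* Call a cell *loose* unless $s=0$ a.e. on it. On a loose cell, $\varphi$ vanishes on a set of positive measure, so $\varphi\le ch^{k_T}$ by Lemma 3.1(b). Take $\varphi^I=0$ on loose cells and $\varphi^I=\varphi^+$ on the others.

For the last assertion, start from the piecewise linear interpolant of $\varphi$, whose error on $T$ is at most $ch^{k_T}$. Replace its values at the ends of each loose cell $T$ by zero. This changes those values by at most $ch^{k_T}$. The error is then $O(h)$ on the exceptional cells and their neighbors, and $O(h^2)$ elsewhere. ∎

If $v^*\in W^1$ and $w^*=\dot v^*$, the condition $\sigma(\mu^*)=0$ says, in each component, that

$$\lambda^*a=0\ \text{ a.e.},\qquad w^*b=0\ \text{ a.e.},\qquad v^*(1^-)\,b(1)=0.\tag{3.2}$$

**LEMMA 3.3.** *Let $v^*\in W^1$ be regular, let all $k_T\ge1$, and suppose that either*

(a) *in the interior of each cell, each component of $b$ is identically zero or everywhere positive; or*

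(b) *$b\in W^2$ and $2r=k+1$.*

*Then $v^*$ is approximated by a nondecreasing $v^I\in C^0\cap P^h_{\max(k,2)}$ with*

$$v^I(1^-)=v^*(1^-),\qquad[v^I,b]\le ch^{2r},\tag{3.3}$$

*and $|\dot v^I|\le c$. If $k=1$, it is also approximated by a nondecreasing $v^I\in P_1^h$ satisfying (3.3). In both cases we set $v^I(1)=0$.*

*Proof.* On each cell, apply Lemma 3.1(a) to $w^*$ with $j=k_T-1$, obtaining a polynomial $w^+\ge w^*\ge0$. Choose $\theta_T\in[0,1]$ so that

$$\theta_T\int_Tw^+=\int_Tw^*=:m_T .$$

Let $v^I(0)=v^*(0)$ and $\dot v^I=\theta_Tw^+$ on $T$. Then $0\le\dot v^I\le c$, and $v^I$ agrees with $v^*$ at both ends of every cell, with $1^-$ in place of $1$. On $T$,

$$|v^I-v^*|\le\int_T(w^+-w^*)+\int_T(1-\theta_T)w^+=2\int_T(w^+-w^*)\le ch^{k_T}.$$

For the piecewise constant version, put $v^I=v^*(\tau^-)$ on a cell with right end $\tau$. This has error $O(h)$. It moves the mass $m_T$ to the left end of $T$, and drops that of the first cell.

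In either version the jump at $t=1$ contributes nothing to $[v^I,b]$, by (3.2). Hence

$$[v^I,b]\le\sum_Tm_T\max_Tb .$$

Suppose the term belonging to $T$ is not zero. Then $w^*$ and $b$ are each positive on a subset of $T$ of positive measure. By (3.2), each also vanishes on such a subset. Under (a) this is impossible. Under (b), Lemma 3.1(b) gives $b\le ch^2$ and $w^*\le ch^{k_T-1}$ on $T$. The sum is then at most $c\sum_T|T|h^{k_T+1}\le ch^{k+1}=ch^{2r}$. ∎

## 4. Error in the Control, the State and the Cost

Each scheme maximizes $D$ over a set $M^h\subset M$ and recovers a pair $z^h$ from the maximizer $\mu^h$. Methods I, II and III are the programs numbered (3.11), (3.12) and (3.13) in [1, 2].

**Method I.** The set $M^h$ consists of those $\mu\in M$ with $p,v\in W^1$ for which $p$, $\lambda$ and $w=\dot v$ lie in prescribed finite element spaces. The vector $v(1^-)\le0$ is free. Formula (1.1) becomes

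$$\int_0^1\left[f(z)-p^T(Ax+Bu)-\dot p^Tx+\lambda^TK_c(u)+w^TK_s(x)\right]dt+p(1^-)^Tx(1)-v(1^-)^TK_s(x(1),1)-p(0)^Tx_0 .$$

**Method II.** Here the state constraint is affine, $K_s(x,t)=G(t)x+\beta(t)$. The set $M^h$ consists of those $\mu\in M$ for which $q$, $\lambda$ and $v$ lie in prescribed spaces, with $q$ continuous on $[0,1]$. By (2.1), formula (1.1) becomes

$$\int_0^1\left[f(z)-p^T(Ax+Bu)+(\dot q-\dot G^Tv)^Tx+\lambda^TK_c(u)\right]dt+[v,\beta]-p(0)^Tx_0 .$$

In these two methods, $z^h(t)$ minimizes the integrand at time $t$ for $\mu=\mu^h$. By (i) and (ii), this defines a bounded Borel function. The terms outside the integral involve $z$ only through $x(1)$, which does not affect the integral. Thus $z^h$ is recovered from $\mu^h$ whenever $D(\mu^h)>-\infty$.

**Method III.** The unknowns $x$, $\lambda$ and $v$ lie in prescribed spaces, with $x(0)=x_0$, and $(p,u)$ is computed from (1.2)–(1.3). The set $M^h$ consists of all $\mu\in M$ that arise in this way. The accompanying pair $z=(x,u)$ minimizes $\Lambda(\cdot,\mu)$, and $z^h$ is the pair accompanying $\mu^h$.

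In the table, an entry $j$ stands for $P_j^h$ and an entry $(j,0)$ for $P_j^h\cap C^0$. The rows are numbered as in [2].

| Row | Method | Unknowns | Spaces | Rate $r$ |
|---|---|---|---|---|
| 1 | I | $p,\ \lambda,\ w$ | $(2,0),\ 1,\ 1$ | $1/2$ |
| 2 | I | $p,\ \lambda,\ w$ | $(k+1,0),\ k,\ k$ | $k\ge1$ |
| 3 | II | $q,\ \lambda,\ v$ | $(2,0),\ 1,\ 1$ | $1$ |
| 4 | II | $q,\ \lambda,\ v$ | $(3,0),\ (2,0),\ (2,0)$ | $3/2$ |
| 5 | II | $q,\ \lambda,\ v$ | $(k+1,0),\ k,\ (k,0)$ | $k\ge2$ |
| 6 | III | $x,\ \lambda,\ v$ | $(2,0),\ 1,\ (2,0)$ | $1$ |
| 7 | III | $x,\ \lambda,\ v$ | $(2,0),\ (2,0),\ (2,0)$ | $3/2$ |
| 8 | III | $x,\ \lambda,\ v$ | $(k,0),\ k,\ (k,0)$ | $k\ge2$ |

### Assumptions

Every row assumes (i)–(iii), $v^*\in W^1$, and the corresponding item below. As in [2], FA means that the state constraints switch between binding and nonbinding only finitely often; that is, the zero set of each component of $b$ has a finite boundary.

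1. $\dot p^*,\lambda^*,\dot v^*\in\tilde W^1$.
2. $\dot p^*,\lambda^*,\dot v^*\in\tilde W^k$.
3. $\dot x^*,\dot q^*,\lambda^*\in W^1$.
4. Item 3, and $\dot q^*,\lambda^*,v^*\in\tilde W^2$.
5. $\dot q^*,\lambda^*,v^*\in\tilde W^k$, and FA.
6. $\dot x^*,\lambda^*\in W^1$.
7. Item 6, and $\lambda^*,v^*\in\tilde W^2$.
8. $x^*,\lambda^*,v^*\in\tilde W^k$, and FA.

In rows 1, 3, 4, 6 and 7, the grid is any grid of mesh at most $h$. Rows 2, 5 and 8 are the variable grid schemes, in which $M^h$ is a union over a family of grids. As in [2], this family must contain a grid of mesh at most $h$ whose nodes include the break points of the listed functions and, in rows 5 and 8, the switching times.

**THEOREM 4.1.** *Under the assumptions of any one row, and for all sufficiently small $h$, every maximizer $\mu^h$ of $D$ over $M^h$ and its pair $z^h$ satisfy*

$$\frac\alpha2\|z^h-z^*\|^2\le C(z^*)-D(\mu^h)\le ch^{2r}.$$

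*Thus the state and control converge in $L^2$ with order $r$, and the cost converges with order $2r$.*

**REMARK 4.2.** Assumptions 1–8 of [2] imply ours, and row 2 no longer requires FA. Rows 6–8 are stated in [2] for affine state constraints only. For general convex constraints, [2] has three further rows, 9–11, with the same rates. They assume $K_s\in C^3$ and use the spaces $(2,0)$, $(3,0)$ and $(k+1,0)$ for $x$.

Our rows 6–8 allow convex constraints, and the proof remains valid when $M^h$ is enlarged. They therefore contain rows 9–11, without the need for $K_s\in C^3$ or the extra degree. For row 10, note that its assumptions $u^*\in W^1$ and $\dot x^*\in\tilde W^2$ imply $\dot x^*\in W^1$, since $\dot x^*=Ax^*+Bu^*$ is then continuous.

*Proof of Theorem 4.1.* We construct one $\mu^I\in M^h$ whose associated function $q^I$ is Lipschitz on $[0,1]$ and for which

$$\sigma(\mu^I)+\|\dot q^I-\dot q^*\|^2+\|\lambda^I-\lambda^*\|^2+\|v^I-v^*\|^2\le ch^{2r}.\tag{4.1}$$

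Since $D(\mu^h)\ge D(\mu^I)$, Lemmas 2.2 and 2.1 then give the theorem.

Take $k=1$ in rows 1, 3 and 6, and $k=2$ in rows 4 and 7. In rows 2, 5 and 8, work on the special grid described above. In rows 1, 4 and 7, designate as exceptional the cells that contain a break point. In the other rows no cell is exceptional. The number $r$ of Section 3 is then the rate in the table. The function $\lambda^*$ is regular, and so are $\dot p^*,w^*$ in Method I, $\dot q^*,v^*$ in Method II, and $x^*,v^*$ in Method III.

In every row, Lemma 3.2 with $s=a$ provides a nonnegative $\lambda^I$ in the required space that approximates $\lambda^*$ and satisfies $\langle\lambda^I,a\rangle=0$.

In rows 3–8, Lemma 3.3 provides $v^I$. Its hypothesis (a) holds in rows 5 and 8, because the switching times are nodes. Its hypothesis (b) holds in rows 3, 4, 6 and 7, because $\dot x^*\in W^1$ and $K_s\in C^2$ give $b\in W^2$. In rows 3–8, only the term of (4.1) involving $q^I$ remains to be controlled.

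*Method I.* Apply Lemma 3.2 to $w^*$ with $s=b$ to obtain $w^I$. For $t<1$ set

$$v^I(t)=v^*(1^-)-\int_t^1w^I,\qquad p^I(t)=p^*(1^-)-\int_t^1(\dot p^*)^+ .$$

Then $[v^I,b]=0$, by Lemma 3.2 and (3.2). The differences $v^I-v^*$ and $p^I-p^*$ are Lipschitz on $[0,1]$, vanish at $t=1$, and have derivatives of norm $O(h^r)$. The same is therefore true of $q^I-q^*=G^T(v^I-v^*)-(p^I-p^*)$. This proves (4.1).

*Method II.* Take $q^I(t)=-\int_t^1(\dot q^*)^+$ and $p^I=G^Tv^I-q^I$. Then $\dot q^I$ approximates $\dot q^*$, and (4.1) holds.

*Method III.* On each cell, let $x^I$ be the polynomial interpolating $x^*$ at $\max(k,2)$ equally spaced points, including the ends. Then $x^I$ is continuous, equals $x^*$ at $0$ and $1$, and satisfies $|x^I-x^*|\le ch^{k_T}$ on $T$. We must solve (1.2)–(1.3) for the data $(x^I,\lambda^I,v^I)$.

Write the left side of (1.3) as $\Phi(u,y,t)$, where $y=(x,p,\lambda)$ and $\lambda\ge0$. By (ii), $\Phi(\cdot,y,t)$ has a unique zero $U(y,t)$, and

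$$\alpha|u-U(y,t)|\le|\Phi(u,y,t)|\quad\text{for all }u .$$

Taking $u=0$ shows that $U$ is bounded on bounded sets. Taking $u=U(y',t')$ then shows that $U$ is continuous, and that it is Lipschitz in $y$ on bounded sets, uniformly in $t$.

Consider the following differential equation for $q$, in which $p$ stands for $G^Tv^I-q$ and $u$ for $U(x^I,p,\lambda^I,t)$:

$$\dot q=\dot G^Tv^I+A^Tp-\nabla_xf(x^I,u)+(G-\nabla K_s(x^I))^T\dot v^I,\qquad q(1)=0.\tag{4.2}$$

Its right side is measurable in $t$, and it is bounded and Lipschitz in $q$ on bounded sets. Hence it has a local solution going backward from $t=1$.

Subtract (2.2) from (4.2). Recall that $u^*=U(x^*,p^*,\lambda^*,t)$ a.e., that $G=\nabla K_s(x^*)$, and that $x^I,\lambda^I,v^I,\dot v^I$ are bounded independently of $h$. As long as $|q-q^*|\le1$, we obtain

$$|\dot q-\dot q^*|\le c\,(|q-q^*|+e),\qquad e=|x^I-x^*|+|\lambda^I-\lambda^*|+|v^I-v^*| .\tag{4.3}$$

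Gronwall's inequality gives $|q-q^*|\le c\|e\|\le ch^r$, which is less than $1$ for small $h$. The solution therefore extends to a Lipschitz function $q^I$ on $[0,1]$, and (4.3) yields $\|\dot q^I-\dot q^*\|\le ch^r$.

Finally, put $p^I=G^Tv^I-q^I$. The measure $dv^I$ equals $\dot v^I dt$ apart from an atom at $t=1$, where $\nabla K_s(x^I)=G$. By (2.1), equation (4.2) is therefore exactly (1.2) for $z=(x^I,u)$ and $\mu^I=(p^I,\lambda^I,v^I)$. Equation (1.3) holds by the definition of $U$. Thus $\mu^I\in M^h$, and (4.1) holds. ∎

## References

1. Hager W. W.: Convex control and dual approximations. Part I. *Control and Cybernetics* **8** (1979), No. 1.
2. Hager W. W.: Convex control and dual approximations. Part II. *Control and Cybernetics* **8** (1979), No. 2.
3. Hager W. W., Mitter S. K.: Lagrange duality theory for convex control problems. *SIAM J. Control Optim.* **14** (1976) 843–856.
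4. Hager W. W.: The Ritz–Trefftz method for state and control constrained optimal control problems. *SIAM J. Numer. Anal.* **12** (1975) 854–867.
5. Hager W. W., Ianculescu G. D.: Dual approximations in optimal control. *SIAM J. Control Optim.* **22** (1984) 423–465.
6. Brezzi F., Hager W. W., Raviart P. A.: Error estimates for the finite element solution of variational inequalities. Part I. *Numer. Math.* **28** (1977) 431–443.
7. Hu Y. K., Kopotun K. A., Yu X. M.: Constrained approximation in Sobolev spaces. *Canad. J. Math.* **49** (1997) 74–99.
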